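\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\def\d{\mathrm{d}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\TT{{\mathbb T}}
\def\CA{{\mathcal A}}
\def\CD{{\mathcal D}}
\def\CF{{\mathcal F}}
\def\CG{{\mathcal G}}
\def\CH{{\mathcal H}}
\def\CL{{\mathcal L}}
\def\CO{{\mathcal O}}
\def\CQ{{\mathcal Q}}
\def\CU{{\mathcal U}}
\def\CV{{\mathcal V}}
\def\Re{\operatorname{Re}}
\def\wind{\operatorname{wind}}
\def\Gr{\mathrm{Gr}}

\begin{document}

\title[Gaussian quadrature on algebraic arcs and ovals]{Gaussian quadrature of high degree on nonsingular algebraic arcs and ovals for almost every Szeg\H{o} weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be a nonsingular arc or oval of an irreducible real algebraic curve. The curve may have any degree, any genus and any singularities away from $E$. Let $\mu$ be a Szeg\H{o} measure on $E$. We prove that, for almost every polynomial $q$ of a fixed degree, the measure $e^q\mu$ has Gaussian quadrature rules of all sufficiently large degrees $k$. These rules have positive weights, nodes in $E$, and as many free parameters as the dimension $D_k$ of the polynomials of degree at most $k$ on the curve, rounded up to an even number on an oval. The minimal number of nodes is then exactly $\lceil D_k/2\rceil$, for all large $k$ on an oval and for a set of $k$ of density one on an arc. An example shows that ``almost every'' cannot be replaced by ``every''. On $y=\phi(x)$, $|x|\le 1$, we obtain Gaussian rules of all large degrees for every weight that is positive almost everywhere, provided that the zeros of $\phi$ have nonzero sum.
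\end{abstract}
\maketitle

\section{Introduction}

Orthogonal polynomials (OPs) on quadratic curves~\cite{OX} and cubic curves~\cite{FOX} can be written in terms of univariate OPs, and this leads to quadrature rules on those curves. Fasondini, Olver and Xu~\cite{FOX2} constructed OPs on $y^m=\phi(x)$, $m=1,2$, for $\phi$ of any degree. Their bases are in general no longer explicit, and they leave the theory of quadrature as a topic for future work. The first question of such a theory is whether Gauss's theorem survives: can $N$ nodes on the curve, with positive weights, integrate a polynomial space of dimension $2N$? The Markov--Krein theory~\cite{KN} gives this for Chebyshev systems. However, the polynomials on a curve do not in general form a Chebyshev system.

In this paper we answer the question in high degree, for almost every Szeg\H{o} weight, on any nonsingular algebraic arc or oval. Let $\gamma\subset\RR^s$ be an irreducible real algebraic curve of degree $d$. Let $E\subset\gamma$ consist of nonsingular points and be homeomorphic to $[0,1]$ (an \emph{arc}) or to a circle (an \emph{oval}). We write $\Pi_k$ for the real polynomials of degree at most $k$ restricted to $\gamma$, and $D_k=\dim\Pi_k$.

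A \emph{rule of degree $k$} for a measure $\mu$ on $E$ is a finitely supported real measure on $\gamma$ that agrees with $\mu$ on $\Pi_k$. It is \emph{positive} if its weights are positive and its nodes lie in $E$. Its \emph{index} is its number of free parameters: an endpoint of $E$ counts once and any other node counts twice. Put
\[
D_k^*=D_k\quad\text{for an arc},\qquad D_k^*=2\lceil D_k/2\rceil\quad\text{for an oval}.
\]
We call a positive rule of degree $k$ \emph{Gaussian} if its index is at most $D_k^*$. On an interval these are the Gauss, Radau and Lobatto rules, and on a circle they are the Szeg\H{o} rules.

A finite positive measure on $E$ is a \emph{Szeg\H{o} measure} if the density $w$ of its absolutely continuous part, with respect to arc length, satisfies $\int_E\varrho^{-1/2}\log w>-\infty$. Here $\varrho$ is the distance to the endpoints, and $\varrho=1$ on an oval. The singular part is arbitrary. All Jacobi weights are included.

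\begin{thm}\label{thm:main}
There is an integer $k_*$, depending only on $E$, such that for every Szeg\H{o} measure $\mu$ on $E$ and Lebesgue-almost every $q\in\Pi_{k_*}$, the measure $e^q\mu$ has the following properties.
\begin{enumerate}[\rm(i)]
\item It has a Gaussian rule of degree $k$ for every sufficiently large $k$.
\item For every $k$, each of its rules of degree $k$ has index at least $D_k$, and hence at least $\lceil D_k/2\rceil$ nodes.
\item It has a positive rule of degree $k$ with exactly $\lceil D_k/2\rceil$ nodes for all $k$ outside an exceptional set. This set is finite if $E$ is an oval. If $E$ is an arc, it satisfies $\sum 1/k<\infty$, and so has density zero.
\end{enumerate}
\end{thm}

For a plane curve and large $k=2n-1$, the number of nodes in (iii) is
\begin{equation}\label{eq:plane}
dn-\left\lfloor d(d-1)/4\right\rfloor .
\end{equation}
The factor $e^q$ cannot be removed: Proposition~\ref{prop:ex} gives an arc and a Szeg\H{o} weight with no Gaussian rule in any degree $k\ge1$. For $y=\phi(x)$ it can be removed under an explicit condition on $\phi$; see Theorem~\ref{thm:graph}.

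The closest earlier results are bounds that hold for all measures. Riener and Schweighofer~\cite{RS} showed that $dn$ nodes suffice in degree $2n-1$ on a plane curve. Zalar~\cite{Z} lowered this by about $d/2$ on $y=\phi(x)$. Riener and Turatti~\cite{RT} obtained $dn-\lceil d/2\rceil+1$ on smooth compact plane curves. They also obtained a saving of order $d^2$ in the special case $y=x^d$, $x\ge0$. Di Dio and Kummer~\cite{dDK} proved that on a curve with smooth projective closure some measures need $dn$ nodes in degree $2n$, for large $n$. Thus a bound for all measures cannot reach $\lceil D_k/2\rceil$ on such a curve of genus at least three. Baldi, Blekherman and Sinn~\cite{BBS} determined the worst case in genus one. Theorem~\ref{thm:main} concerns a fixed measure and growing degree, and it reaches the parameter count in every genus.

We first solve a model problem on a Riemann surface, in which Riemann--Roch provides a map of odd degree. We then correct its solutions to exact positive rules. The correction has size $\epsilon_k$, and Szeg\H{o}'s theorem gives $\sum\epsilon_k^2<\infty$. Finally, we show that the correction destroys solvability only for a set of $q$ of measure $\CO(\epsilon_k^2)$, so that the Borel--Cantelli lemma applies.

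Several ingredients have precedents. The description of positive rules on an interval by Blaschke products is due to Peherstorfer~\cite{Peh}. Powers of a Green function with corrected multipliers come from Widom~\cite{Wi}. Odd maps from spheres to Blaschke products were used by Fisher and Micchelli~\cite{FM}, and degree theory was used to construct exact quadrature rules in~\cite{BRV}.

\section{Univariate OPs}

We recall some facts about OPs on the unit circle $\TT$; see~\cite{Simon}. Let $\mu$ be a probability measure on $\TT$ with infinite support and Verblunsky coefficients $\alpha_i$. Let $\varphi_K$ and $\psi_K$ be its orthonormal polynomials of the first and second kind, and let $\varphi_K^*,\psi_K^*$ be their reversals. The Schur iterates $f_K$ and the Blaschke products $b_K=\varphi_K/\varphi_K^*$ satisfy
\begin{equation}\label{eq:rec}
f_K=\frac{\alpha_K+zf_{K+1}}{1+\bar\alpha_Kzf_{K+1}},\qquad
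b_{K+1}=\frac{zb_K-\bar\alpha_K}{1-\alpha_Kzb_K},\qquad
\frac{\varphi_K^*(z)}{\varphi_K^*(0)}=\prod_{i<K}(1-\alpha_izb_i).
\end{equation}
Put
\[
F_\mu(z)=\int\frac{\zeta+z}{\zeta-z}\,\d\mu(\zeta),\qquad
F[f]=\frac{\psi_K^*+zf\psi_K}{\varphi_K^*-zf\varphi_K}.
\]
Then $F_\mu=F[f_K]$. The identity $\psi_K^*\varphi_K+\psi_K\varphi_K^*=2z^K$ gives
\begin{equation}\label{eq:diff}
F[f]-F_\mu=\frac{2z^{K+1}}{(\varphi_K^*)^2}S_K(f),\qquad
S_K(f)=\frac{f-f_K}{(1-zfb_K)(1-zf_Kb_K)}.
\end{equation}

By \eqref{eq:rec}, $|f_K|\le|\alpha_K|+|zf_{K+1}|$ and $|b_{K+1}|\le|\alpha_K|+|zb_K|$ in the disc. Hence
\begin{equation}\label{eq:eps}
|f_K|+|b_K|\le\delta_K(r):=r^K+\sum_{i\ge0}r^{|i-K|-1}|\alpha_i|,\qquad |z|\le r<1 .
\end{equation}
If the density of $\mu$ is positive almost everywhere, then $\alpha_i\to0$ by Rakhmanov's theorem, so $\delta_K(r)\to0$. In that case, on $|z|\le r$ and for $f$ in a bounded set, both $S_K(f)-f$ and its Lipschitz constant in $f$ are $\CO(\delta_K(r))$.

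If $\mu$ is a Szeg\H{o} measure, then $\sum|\alpha_i|^2<\infty$, so $\sum_K\delta_K(r)^2<\infty$. Moreover $\log|\varphi_K^*|$ is bounded in $L^1(\TT)$. Indeed, its mean is $-\frac12\sum_{i<K}\log(1-|\alpha_i|^2)$, and the mean of $|\varphi_K^*|^{-2}$ is one.

The next proposition is classical when $f$ is a Blaschke product. We need it for functions defined only near the circle.

\begin{prop}\label{prop:rule}
Let $K\ge1$. Let $f$ be holomorphic near the annulus $r\le|z|\le1$, with $|zf|\le1$ on the annulus and $|f|=1$ on $\TT$. The equation $zfb_K=1$ has $K+1+\wind f$ solutions on $\TT$. They carry a positive measure $\nu$ such that
\begin{equation}\label{eq:error}
\int p\,\d(\nu-\mu)=\Re\frac1{2\pi i}\oint_{|z|=r}p\,\frac{2z^{K+1}}{(\varphi_K^*)^2}S_K(f)\frac{\d z}{z}
\end{equation}
for every $p$ that is holomorphic near the annulus and real on $\TT$.
\end{prop}
\begin{proof}
The function $\tau=zfb_K$ is unimodular on $\TT$, and $|\tau|<1$ for $r\le|z|<1$. By Hopf's lemma $z\tau'/\tau>0$ on $\TT$, which gives the number of solutions. On $\TT$ we have
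\[
F[f]=F[0]+\frac1{|\varphi_K|^2}\frac{2\tau}{1-\tau},\qquad \Re F[0]=\frac1{|\varphi_K|^2},
\]
so $F[f]$ is imaginary there away from its poles. Give each solution $\zeta$ the mass $1/(\zeta\tau'(\zeta)|\varphi_K(\zeta)|^2)>0$. Then $F[f]-F_\nu$ is holomorphic on the closed annulus and imaginary on $\TT$.

The functional $F\mapsto\Re\frac1{2\pi i}\oint_{|z|=r}pF\,\d z/z$ vanishes on $F[f]-F_\nu$, as we see by moving the contour to $\TT$. Expanding $p$ in a Laurent series shows that it takes the value $\int p\,\d(\nu-\mu)$ on $F_\nu-F_\mu$. Now use \eqref{eq:diff}.
\end{proof}

\section{Polynomials on an algebraic curve}

Let $X$ be the normalisation of the complex projective closure of $\gamma$. It is a compact Riemann surface of genus $g$, with a complex conjugation $\sigma$. Let $H$ be the divisor of degree $d$ cut out by the hyperplane at infinity. Let $C$ be the conductor divisor, which lies over the singular points. Both are effective, invariant under $\sigma$, and disjoint from $E$.

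For large $k$, the polynomials of degree at most $k$ are all the sections of $\CO(k)$ on the projective closure. Consequently, for large $k$,
\begin{equation}\label{eq:RR}
H^0(X,kH-C)\subset\Pi_k\otimes\CC\subset H^0(X,kH),\qquad D_k=dk+1-p_a,
\end{equation}
where $p_a$ is the arithmetic genus. For a plane curve $p_a=(d-1)(d-2)/2$, which gives \eqref{eq:plane}.

Throughout, \emph{definable} refers to the o-minimal structure $\RR_{\mathrm{an},\exp}$. We use cell decomposition, definable choice and the basic properties of dimension as in~\cite{vdDM}. The following proposition proves Theorem~\ref{thm:main}(ii).

\begin{prop}\label{prop:lower}
Let $k_*$ be sufficiently large in terms of $E$, and let $\mu$ be a finite positive measure on $E$ with infinite support. For almost every $q\in\Pi_{k_*}$ and every $k$, each rule of degree $k$ for $e^q\mu$ has index at least $D_k$.
\end{prop}
\begin{proof}
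Fix $k$. Fix also the set $S$ of nodes that are endpoints of $E$ or singular points of $\gamma$, and the number $N$ of other nodes, with $2N+|S|<D_k$. There are countably many choices. Suppose that such a rule exists for a set of $q$ of positive measure. Within a ball this set is definable. By definable choice, the nodes and weights can therefore be chosen as $C^1$ functions of $q$ on an open set.

At one point $q$ of this set, choose $0\ne p\in\Pi_k$ that vanishes on $S$ and vanishes doubly at the other nodes. Differentiating the exactness of the rule on this fixed $p$ gives
\begin{equation}\label{eq:orth}
\int p\,h\,e^q\,\d\mu=0,\qquad h\in\Pi_{k_*}.
\end{equation}

No nonzero element of $\Pi_{\lfloor k/2\rfloor}$ vanishes at all nodes, since its square has positive integral. Thus $N+|S|\ge D_{\lfloor k/2\rfloor}$. As $p$ has at most $dk$ zeros, it changes sign on $E$ at most $dk-2N$ times. By \eqref{eq:RR}, this number is bounded in terms of $E$.

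It remains to find a nonzero $h$ of bounded degree with $ph\ge0$ on $E$, since this contradicts \eqref{eq:orth}. On an arc, $C^1$ approximation gives a polynomial $t$ that is strictly monotone along $E$. We take $h=\pm\prod(t-t_i)$, with one factor for each sign change. On an oval, $C^2$ approximation gives a polynomial embedding of $E$ as a plane curve of positive curvature. We pair the sign changes and multiply the equations of the corresponding chords.
\end{proof}

\section{Curves with explicit polynomial bases}

We treat the curves of~\cite{FOX2} first, since there we can work directly with Taylor coefficients. For $m=1,2$ let
\[
V_k=\operatorname{span}\{x^i\phi^j: i+mj\le k\}.
\]
If $m=1$, this is $\Pi_k$ on $y=\phi$. If $m=2$, it is the part of $\Pi_k$ on $y^2=\phi$ that is even in $y$.

\begin{thm}\label{thm:graph}
Let $d=\deg\phi>m$, and suppose that the complex zeros of $\phi$, counted with multiplicity, have nonzero sum. Let $\mu$ be a finite positive measure on $[-1,1]$ whose density is positive almost everywhere. For all large $k$, there are two positive rules on $[-1,1]$ of index $\dim V_k$ that are exact on $V_k$. One has $x=1$ as a node. The other does not, and it has $\lceil\dim V_k/2\rceil$ nodes.
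\end{thm}
\begin{proof}
Since $d>m$, the functions $x^i\phi^j$ with $i<d$ and $i+mj\le k$ form a basis of $V_k$. Put $J=\lfloor k/m\rfloor-d$. Then $V_k$ is the direct sum of the polynomials of degree less than $dJ$ and $\phi^JV_{k-mJ}$. We fix $k$ modulo $m$, so that $V_{k-mJ}$ has a fixed basis $p_1,\dots,p_\ell$ with distinct degrees $a_1,\dots,a_\ell$.

Put $x=(z+z^{-1})/2$, lift $\mu$ to a symmetric probability measure on $\TT$, and let $K+1=dJ$. Apply Proposition~\ref{prop:rule} with
\[
f=\pm P/P^*,\qquad P=z^\ell+t_{\ell-1}z^{\ell-1}+\dots+t_0,
\]
where $t$ lies in a small fixed ball in $\RR^\ell$. The measure $\nu$ is symmetric and has $dJ+\ell=\dim V_k$ atoms. Since $b_K(1)=1$, the point $z=1$ is an atom exactly for the plus sign.

The error \eqref{eq:error} vanishes on polynomials of degree less than $dJ$. Write $S_K(f)=\sum h_iz^i$. The error on $\phi^Jp_j$ vanishes if the coefficient of $z^{a_j}$ in $u_jS_K(f)$ is zero, where
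\[
u_j=\mathrm{const}\cdot z^{a_j}p_j\,(z^d\phi)^J(\varphi_K^*)^{-2},\qquad u_j(0)=1 .
\]
If $x_i$ are the zeros of $\phi$, then $z^d\phi$ is a multiple of $\prod(1-2x_iz+z^2)$. By \eqref{eq:rec} and $\alpha_i\to0$, we obtain $u_j(z/J)\to e^{\kappa z}$ locally uniformly, with $\kappa=-2\sum x_i\ne0$. The $\ell$ conditions therefore read
\[
\sum_{i\le a_j}\left(\frac{\kappa^{a_j-i}}{(a_j-i)!}+o(1)\right)J^{-i}h_i=0,\qquad j=1,\dots,\ell .
\]
After scaling rows and columns, the first $\ell$ columns of the limiting matrix have entries $a_j(a_j-1)\cdots(a_j-i+1)$. Their determinant is a nonzero Vandermonde determinant. Hence the conditions are equivalent to
\[
h_i=\sum_{\ell\le i'\le\max a_j}\CO(J^{i-i'})\,h_{i'},\qquad 0\le i<\ell .
\]
The first $\ell$ Taylor coefficients of $f$ are $\pm t+\CO(|t|^2)$, and $S_K(f)-f\to0$ uniformly in $t$. The system thus has the form $t=\CO(|t|^2)+o(1)$, with a continuous right-hand side. It has a solution for large $k$ by Brouwer's theorem.
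\end{proof}

For $m=1$ these are Gaussian rules on $y=\phi$. For $m=2$ and $\phi\ge0$ on $[-1,1]$, we split each weight equally between $(x,\pm\sqrt{\phi(x)})$. This gives a symmetric rule of degree $k$ for the symmetric measures of~\cite{FOX2}, with as many parameters as there are symmetric conditions.

On a general curve, exceptional weights do occur. Let $T_j$ denote the Chebyshev polynomials.

\begin{prop}\label{prop:ex}
On the arc $(t,t^2,t^4,t^6)$, $|t|\le1$, the measure $(2-T_6(t))(1-t^2)^{-1/2}\d t$ has no Gaussian rule of any degree $k\ge1$.
\end{prop}
\begin{proof}
Here $\Pi_k$ is spanned by the $T_j$ with $j\le6k$ and $j\ne6k-1,6k-3$, so $D_k=6k-1$. The lifted weight is $1-\frac12\cos6\theta$. Its Verblunsky coefficients vanish except for $\alpha_5,\alpha_{11},\dots$, which are negative~\cite[\S1.6]{Simon}.

Put $K=6k-4$. A Gaussian rule lifts to a symmetric measure $\nu$ with at most $K+3$ atoms and the same $\alpha_0,\dots,\alpha_{K-1}$. Thus $F_\nu=F[f]$, where $f$ is a real Blaschke product of degree at most two. Modulo $z^4$, the polynomial $\varphi_K^*$ is constant, $f_K\equiv\alpha_{6k-1}z^3$, and $zb_K\equiv cz^3$ with $c=b_{6k-6}(0)>0$. Hence
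\[
S_K(f)\equiv f+\big(cf(0)^2-\alpha_{6k-1}\big)z^3 \pmod{z^4}.
\]
By \eqref{eq:diff}, exactness on $T_{6k-2}$ and $T_{6k}$ requires the coefficients of $z$ and $z^3$ to vanish. The first condition gives $f'(0)=0$, so $f$ is constant or a M\"obius transform of $z^2$. Then the coefficient of $z^3$ is positive, a contradiction.
\end{proof}

\section{Gaussian rules on a general arc or oval}

\subsection{Two Riemann surfaces}
We use standard facts about Riemann surfaces from~\cite{Fo}. Cutting $X$ along $E$ gives a bordered Riemann surface $\overline U$ with interior $U=X\setminus E$. At an endpoint we use the square root of a local coordinate. The boundary $\partial U$ consists of $\beta$ circles, where $\beta=1$ for an arc and $\beta=2$ for an oval, and $\partial U/\sigma=E$. Either $U$ is connected, or it has two components exchanged by $\sigma$.

Let $G(\cdot,a)$ be the Green function of $U$, and put $G_H=\sum_{a\in H}G(\cdot,a)$. Its flux through each boundary circle is $2\pi d/\beta$. Therefore, with $G_H^*$ the harmonic conjugate,
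\[
z=\exp\big(-(\beta/d)(G_H+iG_H^*)\big)
\]
maps a collar of each circle conformally onto $\{r_0\le|z|\le1\}$. We choose the constants so that $z\circ\sigma=\bar z$. For an arc the endpoints are then $z=\pm1$. Put $C'=C+3H$, take the collars disjoint from $C'$, and fix $r_0<r_1<r_2<1$. A set described in terms of $z$ always means the union of its $\beta$ copies.

Attach the discs $\Delta=\{r_0<|z|\le\infty\}$ to $U$ along the collars. This gives a compact surface $Y$, possibly with two components, to which $\sigma$ extends. Counting Euler characteristics gives $\chi(\CO_Y)=\beta-g$.

Unless stated otherwise, all functions, differentials and cohomology classes are \emph{symmetric}, meaning that $\sigma^*u=\bar u$. They form real vector spaces. By averaging, a solvable linear problem with symmetric data has a symmetric solution. We identify a differential $h\,\d z/z$ with the function $h$, and we write $u^\sharp(z)=\overline{u(1/\bar z)}$. Polynomials on $\gamma$ are holomorphic on the collars and real on $\partial U$.

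We normalise $\mu$ and lift it to a symmetric measure on $\partial U$ with mass one on each circle. It is a Szeg\H{o} measure on each circle, and the functions $\varphi_K^*,b_K,f_K$ are symmetric. The index of a rule on $E$ is the number of atoms of its lift.

For real $h\in L^1(\partial U)$, let $P[h]$ be its harmonic extension to $U$. If $h$ is symmetric, the fluxes of $P[h]$ through the circles are equal and have sum zero, so they vanish. Hence $P[h]=\Re\hat h$ on the collars, where $\hat h$ is holomorphic with real constant Laurent coefficient. Let $\CA$ be the space of holomorphic functions on $U$ that are congruent to a real constant modulo $C'$.

\begin{prop}\label{prop:dec}
There is a space $Q$ of polynomials, of finite dimension $n\ge2$, such that $q\mapsto[\hat q]$ is an isomorphism of $Q$ onto $H^1(Y,\CO(-C'))$. There are continuous linear maps $\CQ:L^1(\partial U)\to Q$ and $\CV:L^1(\partial U)\to\CA$, the latter for locally uniform convergence, such that
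\begin{equation}\label{eq:dec}
P[h-\CQ h]=\Re\CV h .
\end{equation}
The map $\CQ$ is the identity on $Q$ and vanishes on constants. Its coordinates are integrals against real analytic functions.
\end{prop}
\begin{proof}
We compute cohomology with the cover $\{U,\Delta\}$. By Riemann--Roch, the space $H^1(Y,\CO(-C'))$ has dimension $n=\deg C'-\beta+g\ge2$. By Serre duality, the coordinates of $[\hat h]$ are integrals of $\hat h$ against fixed differentials over $|z|=r_1$. They are therefore integrals of $h$ against real analytic functions.

Every class has a representative $\xi$ that is holomorphic on $r_0<|z|<1/r_0$. Since $\Re\xi$ has zero flux on each annulus, solving a Poisson equation on $Y$ gives $\Re\xi=h-h'$, with $h$ harmonic near $\overline U$ and $h'$ harmonic on $\Delta$. Then $\xi-\hat h$ extends holomorphically to $\Delta$, so $[\xi]=[\hat h]$. Polynomials are dense in the continuous functions on $E$, so we can choose $Q$ as stated. Define $\CQ h$ by $[\widehat{\CQ h}]=[\hat h]$.

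Finally, suppose that $[\hat h]=0$. Then $\hat h=v-v'$, with $v$ holomorphic on $U$ and vanishing on $C'$, and $v'$ holomorphic on $\Delta$. The function $P[h]-\Re v$ extends harmonically to $Y$, so it is a constant $c$. Thus $P[h]=\Re(v+c)$ with $v+c\in\CA$. Applying this to $h-\CQ h$ gives \eqref{eq:dec}. An element of $\CA$ is determined continuously by its real part, because $C'$ meets each component of $U$.
\end{proof}

\subsection{The model problem}
Write $k=2j+k_0$ with $k_0\in\{0,1\}$, and fix $k_0$. By \eqref{eq:RR}, the integer
\begin{equation}\label{eq:N0}
N_0=(D_k^*-2jd)/\beta
\end{equation}
is independent of $j$ for large $j$. Let $\CL$ be the line bundle on $Y$ of differentials that have divisor at least $k_0H-C$ away from the points $z=\infty$, and are $\CO(z^{N_0})\,\d z/z$ at those points. Its degree is $2(g-\beta)+\deg C-k_0d+\beta(N_0+1)$. Riemann--Roch on $Y$ and on $X$ gives
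\begin{equation}\label{eq:ell}
\chi(\CL)=\ell+1,\qquad \ell=D_k^*-\dim H^0(X,kH-C),
\end{equation}
and $0\le\ell\le\deg C+1$ by \eqref{eq:RR}.

Let $\CG$ and $\CH$ be the Banach spaces of bounded holomorphic sections of $\CL$ on $U\setminus\{|z|\ge r_2\}$ and on $\{r_1<|z|\le\infty\}$, respectively. Let $\CF$ be the bounded holomorphic functions on the overlap $\{r_1<|z|<r_2\}$.

The \emph{jet} of $\eta\in\CG$ is its class modulo the subspace $\CG_0$ of sections that vanish on $C'$. The jets form a space of dimension $\deg C'$. Let $\Gr$ be the Grassmannian of its subspaces of codimension $\ell$. For $W\in\Gr$, let $\CG_W$ consist of the sections with jet in $W$. Multiplication by $\CA$ preserves $\CG_W$.

Let $M$ be the set of triples $x=(W,q,\eta)$, with $W\in\Gr$, $q\in Q$ and $\eta\in\CG_W$, such that
\begin{equation}\label{eq:model}
e^{-\hat q}\eta=h\ \text{ on the overlap, for some }h\in\CH,\qquad \int_{\partial U}|\eta|^2\,|\d z|=1 .
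\end{equation}
The first condition continues $\eta$ holomorphically across $\partial U$, so the second makes sense. Let $M_W$ be the fibre over $W$. It carries the free involution $\eta\mapsto-\eta$. Define
\[
\Phi:M\to Q,\qquad \Phi(x)=\CQ\log|\eta| .
\]

\begin{prop}\label{prop:model}
The set $M$ is a real analytic manifold. The projection to $\Gr$ is a submersion with fibres of dimension $n$, and the projection to $\Gr\times Q$ is proper. The map $\Phi$ is continuous and even, $\Phi-q$ is bounded, and $\Phi:M_W/{\pm}\to Q$ has odd degree. If $E$ is an arc, then $\{\eta(1)=0\}\subset M_W$ has dimension at most $n-1$.
\end{prop}
\begin{proof}
Let $\CL_q$ be obtained from $\CL$ by inserting the transition function $e^{\hat q}$ on the overlap. Consider the operator $(\eta,h)\mapsto e^{-\hat q}\eta-h$ with values in $\CF$. On $\CG_0\times\CH$, its kernel and cokernel are $H^0$ and $H^1$ of $\CL_q(-C')$. On $\CG_W\times\CH$ it is therefore Fredholm, of index
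\[
\chi(\CL)-\deg C'+\dim W=1 .
\]

At a nonzero solution, the derivative with respect to $q$ is $\dot q\mapsto-h\hat{\dot q}$. The solution is a section of $\CL_q$, and by symmetry it is nonzero on each component of $Y$. Multiplication by it maps $H^1(\CO(-C'))$ onto $H^1(\CL_q(-C'))$, because the quotient sheaf has finite support. By Proposition~\ref{prop:dec}, the derivative in $(q,\eta,h)$ is thus onto $\CF$. The implicit function theorem shows that the nonzero solutions form an analytic manifold, submersive over $\Gr$, with fibres of dimension $n+1$. The normalisation lowers this dimension to $n$.

For an arc, the same argument applies with $\CH$ replaced by the sections that vanish at $z=1$. The index is then zero, which gives the last assertion. Properness holds because the unit vectors in the kernels of a compact continuous family of Fredholm operators form a compact set.

Since the index is one, every fibre of $q:M_W/{\pm}\to Q$ is a nonempty real projective space. Over a regular value it is discrete, and hence a single point. This map therefore has odd degree.

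The map $\eta\mapsto\log|\eta|\in L^1(\partial U)$ is continuous on nonzero functions that are holomorphic near $\partial U$, so $\Phi$ is continuous. We have $\Phi-q=\CQ\log|h|$. Fix a smooth symmetric metric on $\CL$. The functions $\log\|\eta\|-P[q]$ and $\log\|h\|$ glue to a symmetric function on $Y$. Its Laplacian is a fixed smooth form plus $\deg\CL$ point masses of size $2\pi$. Up to a constant, it is therefore a fixed smooth function plus $\deg\CL$ Green kernels of $Y$. These kernels are uniformly bounded in $L^1(\partial U)$, and $\CQ1=0$. Thus $\Phi-q$ is bounded, and the linear homotopy from $q$ to $\Phi$ is proper.
\end{proof}

For $x\in M$, abbreviate $\Phi=\Phi(x)$ and put
\[
\tilde\eta=\eta\exp(-\CV\log|\eta|)\in\CG_W,\qquad B=e^{-\Phi}\tilde\eta .
\]
Both $\tilde\eta\in\CG$ and $B\in\CF$ depend continuously on $x$.

\begin{prop}\label{prop:B}
The function $B$ is holomorphic on the closed collars and unimodular on $\partial U$. Its winding number on each circle is at most $N_0$. For $x$ in a compact subset of $M$, we have $|B|\le|z|^{-L_1}$ on the collars, with a fixed $L_1$.
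\end{prop}
\begin{proof}
Choose a nowhere vanishing section $\eta_*$ of $\CL$ near $\overline U$, not necessarily symmetric. Apply the Poisson--Jensen formula to $\eta/\eta_*$ and subtract \eqref{eq:dec} for $h=\log|\eta|$. On the collars this gives
\[
\log|B|=P[h_*]-h_*-\sum_aG(\cdot,a),\qquad h_*=\Re\Phi-\log|\eta_*|,
\]
where $a$ runs over the finitely many zeros of the section $\eta$ in $U$. The right-hand side vanishes on $\partial U$, so $B$ continues by reflection. It is also at most a constant times $1-|z|$, uniformly for bounded $\Phi$.

On circles just inside $\partial U$, the function $B$ has the same winding number as $h$ in \eqref{eq:model}. By the argument principle in $\Delta$, this is at most $N_0$.
\end{proof}

\subsection{From model solutions to exact rules}
Let $\CU$ be the bounded holomorphic functions on $r_1<|z|<1/r_1$. For small $u\in\CU$, the function
\begin{equation}\label{eq:Bu}
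B_u=\frac{B+u}{1+Bu^\sharp}
\end{equation}
is unimodular on $\partial U$ and has the same winding numbers as $B$. For $r_1<|z|\le1$,
\[
|1+Bu^\sharp|^2-|B+u|^2=(1-|B|^2)(1-|u|^2)+|1+Bu^\sharp|^2-|1+B\bar u|^2 ,
\]
and Cauchy's estimate gives $|u^\sharp-\bar u|\le c\|u\|(1-|z|)$. By Proposition~\ref{prop:B}, the right-hand side is at least $-c'(1-|z|)$. Hence, for $x$ in a compact set and all sufficiently small $u$,
\begin{equation}\label{eq:L2}
|B_u|\le|z|^{-L_2},\qquad r_1<|z|\le1,
\end{equation}
with a fixed $L_2$.

The map $(\dot\eta,u,\dot q)\mapsto e^{-\Phi-\dot q}(\tilde\eta+\dot\eta)-B_u$, from a neighbourhood of the origin in $\CG_W\times\CU\times Q$ to $\CF$, vanishes at the origin. Its derivative there is
\[
\CD_x(\dot\eta,u,\dot q)=e^{-\Phi}\dot\eta-B\dot q-u+B^2u^\sharp .
\]

\begin{prop}\label{prop:inv}
The operator $\CD_x$ has a bounded linear right inverse that depends continuously on $x\in M$ in operator norm.
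\end{prop}
\begin{proof}
Fix $x$, and let $y\in\CF$. The group $H^1(\CL(-C'))$ vanishes once poles of sufficiently high order are allowed at $z=\infty$. We can therefore write
\[
e^{\Phi}y=\eta_1+y_1,
\]
with $\eta_1\in\CG_0$ and with $y_1$ bounded and holomorphic on $r_1<|z|<2$. Both terms depend linearly and boundedly on $y$.

The function $h=\Re(y_1/\tilde\eta)$ is real analytic on $\partial U$, so $\CV h$ continues across $\partial U$. Put $\dot\eta=\eta_1+\tilde\eta\,\CV h\in\CG_W$ and $\dot q=-\CQ h$. The remainder
\[
y_2=y-e^{-\Phi}\dot\eta+B\dot q=B\,(y_1/\tilde\eta-\CV h-\CQ h)
\]
is bounded and holomorphic on $r_1<|z|\le1$, and $y_2/B$ is imaginary on $\partial U$. Hence $y_2=-B^2y_2^\sharp$, and this identity continues $y_2$ meromorphically to $|z|<1/r_1$.

The function $B=1/B^\sharp$ has finitely many poles in $1<|z|\le1/r_1$. Choose a polynomial $\lambda_0$ that equals $0$ to high order at these poles and $1$ to high order at their mirror images. Put $\lambda=(\lambda_0+1-\lambda_0^\sharp)/2$. Then $\lambda+\lambda^\sharp=1$, and $\lambda B^2$ has no poles in this region. Thus $u=-\lambda y_2$ lies in $\CU$, and
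\[
-u+B^2u^\sharp=(\lambda+\lambda^\sharp)y_2=y_2 .
\]
This defines a bounded linear right inverse at $x$. The spaces $\CG_W\cong\CG_0\oplus W$ form a locally trivial bundle. A Neumann series therefore extends the right inverse to nearby points, and a partition of unity combines the local choices.
\end{proof}

\begin{prop}\label{prop:exact}
There is a constant $c_0$, depending only on $E$ and $\mu$, with the following property. Let $M'\subset M$ be compact. For all large $k\equiv k_0\pmod 2$, there are $W_k\in\Gr$, $q_k\in Q$ with $|q_k|\le c_0$, and a continuous map $\Phi_k:M'\cap M_{W_k}\to Q$ such that:
\begin{enumerate}[\rm(a)]
\item $|\Phi_k-\Phi|\le\epsilon_k$, where $\sum\epsilon_k^2<\infty$;
\item for every $x\in M'\cap M_{W_k}$, the measure $e^{q_k+\Phi_k(x)}\mu$ has a Gaussian rule of degree $k$;
\item if $E$ is an arc and $\eta(1)<0$, the endpoint $z=1$ is not a node of this rule.
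\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: the subspace $W_k$.} The function $\exp(-j(G_H+iG_H^*))$ has divisor $jH$ and unimodular multipliers. Holomorphic differentials near $\overline U$ have arbitrary periods. We can therefore cancel the multipliers by a factor $\exp\int\varpi_j$, where $\varpi_j$ has imaginary periods and stays in a bounded subset of a fixed finite-dimensional space. Call the resulting single-valued function $\theta$; it need not be symmetric. Then $\theta_k=\theta\cdot\overline{\theta\circ\sigma}$ is symmetric and has divisor $2jH$. On the collars,
\[
\theta_k=z^{2jd/\beta}e^{\xi_k},
\]
with $\xi_k$ symmetric, holomorphic and uniformly bounded. Here $\xi_k$ is single-valued because $\log|\theta_k|+2jG_H$ is symmetric and harmonic on $\overline U$.

For $p\in\Pi_k$ and $\eta\in\CG$, the differential $p\theta_k\eta$ has divisor at least $-C$. The sum of its residues is real and depends only on $p$ and the jet of $\eta$. It vanishes when $p\in H^0(X,kH-C)$. By \eqref{eq:ell}, we can thus choose $W_k\in\Gr$ so that
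\begin{equation}\label{eq:res}
\oint_{|z|=r}p\,\theta_k\,\eta=0,\qquad p\in\Pi_k,\quad\eta\in\CG_{W_k},\quad r_1<r<r_2,
\end{equation}
where the integral is over all $\beta$ circles.

\emph{Step 2: the polynomial $q_k$.} Put $K+1=2jd/\beta-L$, where the integer $L$ is fixed below. Define
\[
\zeta_k=\xi_k+\log\big((\varphi_K^*)^2/2\big),\qquad q_k=\CQ\Re\zeta_k,\qquad v_k=\CV\Re\zeta_k,\qquad \rho_k=\zeta_k-q_k-v_k .
\]
The functions $\Re\zeta_k$ are bounded in $L^1(\partial U)$, independently of $k$ and $K$. Hence $|q_k|\le c_0$, and $\rho_k$ is uniformly bounded on $|z|=r_0$. Since $\rho_k$ is imaginary on $\partial U$, reflection and the maximum principle bound it on $r_0\le|z|\le1/r_0$. It follows that $|e^{\rho_k}|\le|z|^{-L_3}$ on the collars, with $L_3$ independent of $k$ and $K$. Fix $L\ge L_2+L_3$, where $L_2$ is the constant in \eqref{eq:L2} for $M'$.

\emph{Step 3: the correction.} For $x\in M'\cap M_{W_k}$ we solve
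\begin{equation}\label{eq:fix}
e^{-\Phi-\dot q}(\tilde\eta+\dot\eta)=z^{-L}e^{-\rho_k}S_K(f),\qquad f=z^Le^{\rho_k}B_u,
\end{equation}
in $\CF$. By \eqref{eq:eps}, the right-hand side differs from $B_u$ by a term whose size and Lipschitz constant are $\CO(\delta_K(r_2))$. Let $(\dot\eta,u,\dot q)$ be the image of $y\in\CF$ under the right inverse of Proposition~\ref{prop:inv}. Then \eqref{eq:fix} becomes
\[
y=\CO(\|y\|^2)+\CO(\delta_K(r_2)),
\]
with the corresponding Lipschitz bounds, uniformly in $x$. For large $k$, the contraction principle gives a solution with $\|y\|=\CO(\delta_K(r_2))$ that is continuous in $x$. Put $\Phi_k=\Phi+\dot q$. Since $K$ increases strictly with $j$, this proves (a).

\emph{Step 4: the rule.} By the choice of $L$, we have $|f|\le1$ for $r_1<|z|\le1$, with equality on $\partial U$. Proposition~\ref{prop:rule} gives a positive symmetric measure $\nu$ on $\partial U$. By Proposition~\ref{prop:B} and \eqref{eq:N0}, its number of atoms is at most
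\[
\beta(K+1+L+N_0)=D_k^* .
\]
Put $\tilde q=q_k+\Phi_k(x)$ and $\eta'=e^{-v_k}(\tilde\eta+\dot\eta)\in\CG_{W_k}$. Equation \eqref{eq:fix} says that
\[
e^{\tilde q}\,\frac{2z^{K+1}}{(\varphi_K^*)^2}S_K(f)=\theta_k\eta'
\]
on the overlap. Apply \eqref{eq:error} to $pe^{\tilde q}$, sum over the circles, and use \eqref{eq:res}. We obtain $\int pe^{\tilde q}\,\d(\nu-\mu)=0$ for all $p\in\Pi_k$. Thus $e^{\tilde q}\nu/\beta$ projects to a Gaussian rule on $E$, which proves (b).

Finally, suppose that $E$ is an arc and $\eta(1)<0$. Symmetric functions are real for real $z$. Hence $B(1)=-1$, $B_u(1)=-1$, $\rho_k(1)=0$ and $b_K(1)=1$. So $zfb_K=-1$ at $z=1$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The map $\Phi_k$ need not be even, so the odd degree of $\Phi$ on $M_W/{\pm}$ does not by itself make $\Phi_k$ onto. Appendix~\ref{app} bounds the set that it can miss.

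Fix $R>0$ and the parity $k_0$. Since $\Phi-q$ is bounded, we can choose $R'$ such that $|\Phi|>R+c_0+2$ wherever $|q|\ge R'-1$. Let $M'=\{|q|\le R'\}$, which is compact.

Embed $M$ analytically in a Euclidean space. Then $M'$, and the function $\eta$ on $M'\times\partial U$, are globally subanalytic. By Cluckers and Miller~\cite{CM}, finite sums of products of globally subanalytic functions and their logarithms are stable under integration with parameters. By Proposition~\ref{prop:dec}, $\Phi$ is therefore definable on $M'$.

Apply Proposition~\ref{prop:stab} to $\{|q|<R'\}$, with radius $R+c_0$. Together with Proposition~\ref{prop:exact}, it shows that
\[
\operatorname{vol}\{\tilde q\in Q:\ |\tilde q|\le R,\ e^{\tilde q}\mu\text{ has no Gaussian rule of degree }k\}=\CO(\epsilon_k^2).
\]
These volumes are summable. The Borel--Cantelli lemma, for both parities and all integers $R$, proves (i) for almost every element of $Q$.

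On an oval, a Gaussian rule has at most $\lceil D_k/2\rceil$ nodes. On an arc, the same is true if one endpoint is not a node. For an arc, let $M^-$ and $M^0$ be the parts of $M'\cap M_{W_k}$ where $\eta(1)<0$ and $\eta(1)=0$. The set $M^-$ contains exactly one point of each pair $\pm x$ outside $M^0$. So $\Phi|_{M^-}$ has odd degree at every $y\notin\Phi(M^0)$ with $|y|\le R+c_0$. If the distance from $y$ to $\Phi(M^0)$ exceeds $\epsilon_k$, the linear homotopy from $\Phi$ to $\Phi_k$ preserves this degree, and $y\in\Phi_k(M^-)$.

The sets $\Phi(M^0)$ belong to a definable family of sets of dimension at most $n-1$. By \eqref{eq:tube} and Proposition~\ref{prop:exact}(c), a positive rule with at most $\lceil D_k/2\rceil$ nodes exists for all $|\tilde q|\le R$ outside a set of volume $\CO(\epsilon_k)$. Now $\sum\epsilon_k/k<\infty$ by the Cauchy--Schwarz inequality. Hence, for almost every $\tilde q$, the sum of $1/k$ over the exceptional degrees is finite.

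Finally, choose $k_*$ so that $Q\subset\Pi_{k_*}$ and Proposition~\ref{prop:lower} applies. By compactness, the set of $q\in\Pi_{k_*}$ for which a positive rule of given degree exists, with a given bound on its index or its number of nodes, is closed. Apply the preceding results to the Szeg\H{o} measure $e^{q'}\mu$, for each $q'$ in a complement of $Q$, and use Fubini's theorem. This gives (i) and the upper bound in (iii). Proposition~\ref{prop:lower} gives (ii) and equality in (iii). \qed

\section{Conclusion}

For almost every Szeg\H{o} weight on a nonsingular algebraic arc or oval, in the sense of Theorem~\ref{thm:main}, the least index of a positive rule of high degree is given by counting parameters. Positive rules correspond to commuting symmetric extensions of truncated Jacobi matrices~\cite{DST}. It would be useful to compute the extensions found here directly from the banded matrices of~\cite{FOX2}.

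The proof does not give an explicit degree beyond which the rules exist. Apart from Theorem~\ref{thm:graph}, it does not decide whether a particular weight is exceptional. Theorem~\ref{thm:main} also leaves open supports that are disconnected or that pass through a singular point of the curve.

\appendix

\section{Perturbations of even maps of odd degree}\label{app}

We use two results on definable sets. First, a continuous definable map from a definable $C^2$ manifold to $\RR^n$ can be approximated by a definable $C^2$ map, within any positive continuous definable tolerance~\cite{Es}. Second, suppose that $Z$ ranges over a definable family of subsets of a fixed ball in $\RR^n$, each of dimension at most $n-i$. Then, by~\cite[Ch.~5]{YC},
\begin{equation}\label{eq:tube}
\operatorname{vol}\{y:\operatorname{dist}(y,Z)\le\epsilon\}\le c\,\epsilon^i,\qquad 0<\epsilon\le1,
\end{equation}
with $c$ depending only on the family. We write $\mathbb B_R$ for the open ball of radius $R$ about the origin.

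\begin{prop}\label{prop:stab}
Let $M$ be a definable smooth manifold, with a definable smooth submersion whose fibres $M_W$ have dimension $n\ge2$. Let $\pm$ be a free definable smooth involution that preserves the fibres. Let $\Phi:M\to\RR^n$ be continuous, definable and even. Suppose that each map $M_W/{\pm}\to\RR^n$ is proper and of odd degree over $\mathbb B_{R+1}$. Then there is a constant $c$ such that
\[
\operatorname{vol}\big(\mathbb B_R\setminus\tilde\Phi(M_W)\big)\le c\,\epsilon^2
\]
for every $W$, every $\epsilon>0$ and every continuous $\tilde\Phi:M_W\to\RR^n$ with $|\tilde\Phi-\Phi|\le\epsilon$.
\end{prop}
\begin{proof}
We may assume that $\epsilon$ is small. Approximate $\Phi$ on $M\times(0,1)$, with the last coordinate as the tolerance, and average over the involution. This gives even $C^2$ maps $\Psi:M_W\to\RR^n$ with $|\Psi-\Phi|<\epsilon$, which form a definable family in $(W,\epsilon)$. On $M_W/{\pm}$ they are proper and of odd degree over $\mathbb B_{R+1/2}$.

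\emph{Step 1: a set of codimension two.} Let $\Sigma$ be the set of critical values of $\Psi$ in $\mathbb B_{R+1/2}$. It is relatively closed and has dimension at most $n-1$. Call a line \emph{critical at $y$} if it is orthogonal to the image of $\d\Psi_x$ for some $x\in\Psi^{-1}(y)$. Fix a small absolute constant $\vartheta$, and a finite semialgebraic partition of the space of lines into sets of diameter less than $\vartheta$.

Call $y\in\Sigma$ \emph{good} if, in a neighbourhood of $y$, the set $\Sigma$ is a $C^1$ hypersurface, its normal is the only critical line at each of its points, and this normal stays in one set of the partition. Let $Z$ be the rest of $\Sigma$. The sets $Z$ form a definable family.

We claim that $\dim Z\le n-2$. Decompose the critical set of $\Psi$ into finitely many cells on which the restriction of $\Psi$ has constant rank. Remove from $\Sigma$ the closures of the images of the cells of rank at most $n-2$, and of the set where $\Sigma$ is not a $C^1$ hypersurface. Over a remaining point $y$, every critical point $x$ lies in a cell of rank $n-1$, so the image of $\d\Psi_x$ is $T_y\Sigma$. The relative boundaries of the pieces defined by the partition also have dimension at most $n-2$. This proves the claim.

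By \eqref{eq:tube}, it now suffices to show that $\tilde\Phi$ takes every value $y\in\mathbb B_R$ with $\operatorname{dist}(y,Z)>2\Lambda\epsilon$, where $\Lambda$ is a large absolute constant. Translate and rescale the target so that $y=0$ and $2\epsilon=1$. Then $|\tilde\Phi-\Psi|\le1$, and $\mathbb B_\Lambda$ does not meet $Z$.

\emph{Step 2: nearby critical lines are close.} Let $y_1\in\Sigma\cap\mathbb B_{20}$. Its component in $\Sigma\cap\mathbb B_\Lambda$ is a relatively closed hypersurface whose normals are within $\vartheta$ of the normal at $y_1$. It therefore contains a graph of slope at most $\tan\vartheta$ over the disc of radius $\Lambda/2$ in the tangent plane at $y_1$.

Suppose that the normal lines at two such points made an angle greater than $\pi/4$. For $\vartheta$ small and $\Lambda$ large, the two graphs would cross in the plane spanned by these lines. At a crossing, the normal of $\Sigma$ would be within $\vartheta$ of both lines, which is impossible. After a rotation, all critical lines over $\mathbb B_{20}$ are thus within $\pi/4$ of the last coordinate axis.

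Write $\Psi=(\Psi',\Psi_n)$. Over $\mathbb B_{20}$, the image of $\d\Psi_x$ is either $\RR^n$ or a graph of slope at most one over $\RR^{n-1}$. In particular, $\Psi'$ is a submersion there. By a partition of unity, there are $C^1$ vector fields $X_v$ on $\Psi^{-1}(\mathbb B_{20})$, linear in $v\in\RR^{n-1}$, with
\[
\d\Psi'(X_v)=v,\qquad |\d\Psi_n(X_v)|\le2|v| .
\]

\emph{Step 3: lifting a cylinder.} The set $\Gamma=\{\Psi'=0,\ |\Psi_n|<20\}$ is a curve. Choose $a\in(6,7)$ such that $\pm a$ are regular values of $\Psi_n|_\Gamma$. Then $(0,\pm a)$ are regular values of $\Psi$. The compact one-dimensional manifold $(\Gamma\cap\{|\Psi_n|\le a\})/{\pm}$ thus has an odd number of boundary points at each of the two levels. One of its components is an arc that joins the two levels. Lift this arc to a path $\lambda:[-1,1]\to M_W$ with $\Psi_n(\lambda(\pm1))=\pm a$.

For $|v|\le2$, let $\Xi(v,t)$ be the image of $\lambda(t)$ under the time-one flow of $X_v$. The flow stays over $\mathbb B_{12}$, so it exists by properness. We have
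\[
\Psi'(\Xi(v,t))=v,\qquad \pm\Psi_n(\Xi(v,\pm1))\ge a-4>2 .
\]
Since $|\tilde\Phi-\Psi|\le1$, the vector field $\tilde\Phi\circ\Xi$ points strictly outwards on every face of the cylinder $\{|v|\le2\}\times[-1,1]$. By Brouwer's theorem it has a zero.
\end{proof}

\end{document}
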